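\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\init}{\mathrm{init}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\rec}{\mathrm{rec}}

\title{A Short Proof of the Price of Robustness\\ for Lexicographic Scheduling and Rescheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A production schedule is usually planned with estimated data and repaired once the actual jobs and machines are known.
For $P||C_{\max}$, Letsios, Mistry and Misener bounded the price of robustness of planning a lexicographically optimal schedule and repairing it greedily.
Their proof treats four types of perturbation in turn and composes the losses.
We prove their theorem by bounding the start time of a single job, with all perturbations present at once.
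The argument yields a smaller guarantee, which is tight within a factor of 4 for all parameter values once it is capped at the number of machines.
It also shows that the initial schedule may be computed greedily.
\end{abstract}

\section{Introduction}

Resources are often allocated before the workload is known exactly.
By the time a plan is executed, orders may have been added or withdrawn, durations may have changed, and equipment may have broken down.
Since moving work is costly, one would like a plan that remains good when only the unavoidable repairs are made.

We consider the two-stage model of Letsios, Mistry and Misener~\cite{LMM} for makespan scheduling on identical machines, i.e.\ $P||C_{\max}$.
The first stage computes a schedule $S_{\init}$ for a nominal instance $I_{\init}$ with $m$ machines.
The second stage learns the actual instance $I_{\new}$, retains every assignment that is still valid, and places the other jobs greedily.
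The result is the recovered schedule $S_{\rec}$.

\paragraph{Uncertainty Set}
Three parameters limit the difference between the two instances.
Processing times change by a factor of at most $f$, except for at most $k<m$ jobs, which may change arbitrarily or be cancelled.
The number of machines grows by at most $\delta$.
In addition, jobs may arrive and machines may fail.

\paragraph{Performance Guarantee}
The \emph{price of robustness} is the worst-case ratio of the makespan of $S_{\rec}$ to the optimal makespan of $I_{\new}$.
The main theorem of Letsios et al.~\cite[Theorem~5]{LMM} states that, if $S_{\init}$ is lexicographically optimal (LexOpt), this ratio is at most
\begin{equation}
\label{Eq:Product}
2f\left(1+\left\lceil\frac{k}{m-k}\right\rceil\right)(f+k)\left(1+\left\lceil\frac{\delta}{m}\right\rceil\right).
\end{equation}

\paragraph{Related Work}
The proof in~\cite{LMM} is the only one of~(\ref{Eq:Product}) that we know.
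It rests on four auxiliary facts: the optimality of every subschedule of a LexOpt schedule, an exchange inequality, and two estimates of how the optimum depends on the number of machines and on the processing times.
It then passes through intermediate instances, analyzing in turn (i) reductions and cancellations, (ii) augmentations, (iii) machine activations, and (iv) arrivals and failures.

Our argument follows Graham's analysis of list scheduling~\cite{Graham66}, which bounds the start time and the length of the last job separately.
The closest precedent for this approach is the work of Gatto and Widmayer~\cite{GW}.
They analyze Graham's algorithm when its assignment is kept after some processing times increase or decrease, and compare it with the optimum for the perturbed data.
In particular, they obtain the ratio 2 when one job shrinks arbitrarily.
The idea of carrying the list scheduling analysis over to a perturbed assignment is therefore not new.
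Penz et al.~\cite{PRT} also study the sensitivity of fixed schedules to disturbances.
Recently, Alghouass et al.~\cite{ABGM} investigated schedules that are good both for a predicted scenario and against the minmax optimum, which is a different benchmark.
Their Lemma~2 records the standard loss of $f^2$ when every processing time is accurate within a factor $f$.

\paragraph{Lexicographic Optimization}
We use just one property of a LexOpt schedule: moving a single job does not improve it.
Such local optima are familiar from local search~\cite{SV}.
The inequality that describes them appears in G\'alvez et al.~\cite[Lemma~5]{GSV}, whose term \emph{jump-optimal} we adopt, and it is the exchange inequality of~\cite[Lemma~5.2]{LMM}.
We include its short proof.

\paragraph{Contributions and Paper Organization}
We give a self-contained proof of~(\ref{Eq:Product}) that needs neither the other three auxiliary facts nor any intermediate instance.
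The proof compares both $S_{\rec}$ and the new optimum with one number, the \emph{smallest} machine load of $S_{\init}$.
It gives the stronger guarantee
\begin{equation}
\label{Eq:Sum}
1+k+f^2\,\frac{m+\delta}{m-k}.
\end{equation}

Section~\ref{Sec:Definitions} defines the model, and Section~\ref{Sec:Stage1} proves the exchange inequality.
Section~\ref{Sec:Stage2} analyzes the recovery stage, and Section~\ref{Sec:Conclusion} concludes.
The main result is Theorem~\ref{Thm:Main}, whose proof uses only Lemma~\ref{Lem:Jump} and Section~\ref{Sec:Algorithm}.
Two complements are not needed for it: Theorem~\ref{Thm:Single} rederives the ratio 2 of~\cite[Theorem~4]{LMM} for a single perturbation, and Appendix~\ref{App:Tightness} gives lower bounds.

\section{Problem Definitions}
\label{Sec:Definitions}

This section recalls the scheduling problems and the uncertainty model of~\cite{LMM}.

\subsection{Makespan Scheduling Problem}

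An instance $(m,\mathcal{J})$ consists of identical machines $M_1,\ldots,M_m$ and jobs $J_j\in\mathcal{J}$ with processing times, or lengths, $p_j>0$.
A schedule $S$ assigns each job to one machine, and each machine runs its jobs consecutively from time 0.
The completion time, or load, $C_i(S)$ of $M_i$ is the total length of its jobs.
The makespan is $C_{\max}(S)=\max_i C_i(S)$.
\emph{List scheduling} takes the jobs in some order and appends each one to a currently least-loaded machine~\cite{Graham66}.
\emph{Longest Processing Time first} (LPT) is list scheduling in non-increasing order of length~\cite{Graham69}.

\subsection{LexOpt Scheduling Problem}

A schedule is \emph{LexOpt} if its vector of loads, sorted in non-increasing order, is lexicographically smallest among all schedules.

\subsection{Perturbations}

Instance $I_{\new}=(\hat m,\hat{\mathcal{J}})$, with $\hat m\geq1$ machines and lengths $\hat p_j$, arises from $I_{\init}=(m,\mathcal{J})$ through processing time reductions and augmentations, job cancellations and arrivals, and machine failures and activations.
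As in~\cite{LMM}, we regard a cancelled job as one that remains with $\hat p_j=0$.
Thus $\mathcal{J}\subseteq\hat{\mathcal{J}}$.

\begin{definition}
Let $f\geq1$, and let $0\leq k<m$ and $\delta\geq0$ be integers.
A job $J_j\in\mathcal{J}$ is \textbf{stable} if $p_j/f\leq\hat p_j\leq fp_j$, and \textbf{unstable} otherwise.
The \textbf{uncertainty set} $\mathcal{U}(f,k,\delta)$ consists of the instances $I_{\new}$ with at most $k$ unstable jobs and with $\hat m\leq m+\delta$.
\end{definition}

Cancelled jobs are unstable.
Arrivals and failures do not count towards $k$, and $\delta$ limits only the net increase in the number of machines.

\section{Jump-Optimal Initial Schedules (Stage 1)}
\label{Sec:Stage1}

This section isolates what the analysis requires of the first stage.

\begin{definition}
A schedule $S$ with smallest load $L=\min_i C_i(S)$ is \textbf{jump-optimal} if
\begin{equation}
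\label{Eq:Jump}
C_i(S)-p_j\leq L\qquad\text{for every machine $M_i$ and every job $J_j$ on $M_i$.}
\end{equation}
\end{definition}

\begin{lemma}
\label{Lem:Jump}
Every LexOpt schedule is jump-optimal.
\end{lemma}

\begin{proof}
Suppose that $J_j$ is on a machine of load $c>L+p_j$, and move it to a machine of load $L$.
The two new loads, $c-p_j$ and $L+p_j$, are both less than $c$.
So the loads above $c$ are unchanged and one fewer machine has load $c$.
The sorted load vector has decreased lexicographically, a contradiction.
\end{proof}

LPT schedules are jump-optimal as well, because the last job of each machine is its shortest and starts no later than $L$.

\section{Analysis of Recovery with Binding Decisions (Stage 2)}
\label{Sec:Stage2}

This section describes the recovery algorithm of~\cite{LMM} (Section~\ref{Sec:Algorithm}) and bounds its makespan after one perturbation (Section~\ref{Sec:Single}) and after many (Section~\ref{Sec:Multiple}).

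\subsection{Recovery Algorithm Description}
\label{Sec:Algorithm}

A job is \emph{binding} if $S_{\init}$ assigns it to a machine that has not failed.
All other jobs, i.e.\ new jobs and those of failed machines, are \emph{free}.
Schedule $S_{\rec}$ is built in two steps.
\begin{enumerate}
\item Keep every binding job on its machine. The order of these jobs does not affect the loads.
\item Append the free jobs by LPT, using the actual lengths and all $\hat m$ machines.
\end{enumerate}

From now on, $L$ is the smallest load of $S_{\init}$ under the nominal lengths, and $T$ is the optimal makespan of $I_{\new}$.
We ignore the trivial case $T=0$.
An optimal schedule fits all jobs on $\hat m$ machines by time $T$, so
\begin{equation}
\label{Eq:Optimum}
\max_{J_j\in\hat{\mathcal{J}}}\hat p_j\leq T
\qquad\text{and}\qquad
\sum_{J_j\in\hat{\mathcal{J}}}\hat p_j\leq\hat mT.
\end{equation}
If a free job starts at time $s$ in $S_{\rec}$, then all $\hat m$ machines are busy until $s$.
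Hence, by~(\ref{Eq:Optimum}), \emph{every free job starts no later than $T$}.

\subsection{Single Perturbation}
\label{Sec:Single}

\begin{theorem}
\label{Thm:Single}
If $S_{\init}$ is jump-optimal and $I_{\new}$ results from a single perturbation, then $C_{\max}(S_{\rec})\leq2T$.
\end{theorem}

\begin{proof}
The case $\hat m=1$ is trivial, so let $\hat m\geq2$.
If some job changes length, run it last on its machine.
Let $M_i$ be a most-loaded machine of $S_{\rec}$, let $J_j$ be its last job, and let $s$ be the start time of $J_j$.
If $J_j$ is free, then $s+\hat p_j\leq2T$.
Otherwise, the jobs before it are binding and have their nominal lengths, so $s\leq L$ by~(\ref{Eq:Jump}).

Either one job changes length and $\hat m=m$, or none does and $\hat m\leq m+1$.
In both cases, $S_{\init}$ has at least $\hat m-2$ machines other than $M_i$ whose jobs all keep their lengths.
Thus
\[
\hat mT\geq(\hat m-2)L+s+\hat p_j\geq(\hat m-1)s+\hat p_j.
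\]
Adding $(\hat m-2)T\geq(\hat m-2)\hat p_j$ and dividing by $\hat m-1$ gives $2T\geq s+\hat p_j$.
\end{proof}

As observed in~\cite{LMM}, the ratio 2 is attained by $m+1$ unit jobs and one machine activation.

\subsection{Multiple Perturbations}
\label{Sec:Multiple}

We now prove the main theorem.

\begin{theorem}
\label{Thm:Main}
Let $S_{\init}$ be LexOpt or, more generally, jump-optimal.
For every $I_{\new}\in\mathcal{U}(f,k,\delta)$ with $k<m$,
\[
\frac{C_{\max}(S_{\rec})}{T}
\;\leq\;1+k+f^2\,\frac{m+\delta}{m-k}
\;\leq\;2f\left(1+\left\lceil\frac{k}{m-k}\right\rceil\right)(f+k)\left(1+\left\lceil\frac{\delta}{m}\right\rceil\right).
\]
\end{theorem}

\begin{proof}
Put $a=(m+\delta)/(m-k)\geq1$.
At least $m-k$ machines of $S_{\init}$ hold only stable jobs, and each has nominal load at least $L$.
Whether or not these machines fail, their jobs are present in $I_{\new}$, with total length at least $(m-k)L/f$.
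By~(\ref{Eq:Optimum}), this total is at most $(m+\delta)T$.
Therefore
\[
L\leq faT.
\]

Let $J_j$ be the last job of a most-loaded machine of $S_{\rec}$, and let $s$ be its start time.
If $J_j$ is free, then $s\leq T$.
If $J_j$ is binding, then the jobs before it shared its machine in $S_{\init}$, so their nominal lengths sum to at most $L$ by~(\ref{Eq:Jump}).
The stable ones now take at most $fL$ in total.
There are at most $k$ unstable ones, and each takes at most $T$.
So $s\leq fL+kT$.
In both cases $s\leq(f^2a+k)T$, and hence
\[
C_{\max}(S_{\rec})=s+\hat p_j\leq(1+k+f^2a)\,T.
\]

For the second inequality, $f,a\geq1$ gives $1+k+f^2a\leq2f(f+k)a$.
Substitute $a=\bigl(1+\frac{k}{m-k}\bigr)\bigl(1+\frac{\delta}{m}\bigr)$ and round both fractions up.
\end{proof}

If the binding jobs keep their order from $S_{\init}$, this proof applies~(\ref{Eq:Jump}) only to a job that is last on its machine in $S_{\init}$.
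In a list schedule, such a job starts no later than $L$.
Theorem~\ref{Thm:Main} therefore also holds when $S_{\init}$ is an arbitrary list schedule.
The order in which the free jobs are appended is likewise immaterial.

\section{Conclusion}
\label{Sec:Conclusion}

The smallest initial load bounds the new optimum from below and the start times of binding jobs from above.
These two estimates suffice for the guarantee of Letsios et al.~\cite{LMM}, and they show that its factors $f$ and $k$ need not multiply.
Although computing a LexOpt schedule is strongly $\mathcal{NP}$-hard, both Theorems~\ref{Thm:Single} and~\ref{Thm:Main} already hold with LPT in the first stage.
This concerns worst-case guarantees only, and does not bear on the empirical benefits of LexOpt reported in~\cite{LMM}.

\appendix

\section{Tightness for Multiple Perturbations}
\label{App:Tightness}

The tightness examples in~\cite{LMM} treat each type of perturbation separately.
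The product~(\ref{Eq:Product}) is not tight when the parameters grow together.
For instance, if $\delta=0$, $k=f^2$ and $m\geq2k$, then~(\ref{Eq:Product}) equals $4f^2(f+1)$, whereas~(\ref{Eq:Sum}) is at most $3f^2+1$.
Variants of those examples determine the correct order for all parameter values.

\begin{theorem}
Fix $m$, $f$, $\delta$ and $k<m$.
Let $\rho$ be the supremum of $C_{\max}(S_{\rec})/T$ over all nominal instances with $m$ machines, all LexOpt schedules $S_{\init}$, and all $I_{\new}\in\mathcal{U}(f,k,\delta)$.
Then $B/4\leq\rho\leq B$, where
\[
B=\min\left\{m+\delta,\;1+k+f^2\,\frac{m+\delta}{m-k}\right\}.
\]
\end{theorem}

\begin{proof}
No load exceeds the total length of the jobs, so $\rho\leq m+\delta$ by~(\ref{Eq:Optimum}).
With Theorem~\ref{Thm:Main}, this gives $\rho\leq B$.
For the lower bound we use two instances.
In each, all initial loads are equal, so $S_{\init}$ is LexOpt.

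First, suppose $k\geq1$ and place $k$ unit jobs on every machine.
Increase the length of each job on $M_1$ to $mk$, so that $C_{\max}(S_{\rec})=mk^2$.
Since $k<m$, we can give each long job its own machine and put all unit jobs on one more.
Hence $T=mk$ and $\rho\geq k$.
This inequality is trivial for $k=0$.

Second, place $N$ unit jobs on each of $M_1,\ldots,M_{m-k}$ and one job of length $N$ on each of the other $k$ machines.
Cancel the $k$ long jobs, stretch the jobs of $M_1$ to length $f$, shrink all others to length $1/f$, and activate $\delta$ machines.
No job is free, so $C_{\max}(S_{\rec})=fN$.
A list schedule for $I_{\new}$ has makespan at most the average load plus the greatest length, so
\[
T\leq\frac{fN+(m-k-1)N/f}{m+\delta}+f.
\]
Letting $N\to\infty$, we obtain
\[
\rho\geq\frac{f^2(m+\delta)}{f^2+m-k-1}
\geq\frac{f^2(m+\delta)}{2\max\{f^2,m-k\}}
=\frac12\min\left\{m+\delta,\;f^2\,\frac{m+\delta}{m-k}\right\}.
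\]
Combining the two bounds with $\rho\geq1$ yields
\[
B\leq1+k+\min\left\{m+\delta,\;f^2\,\frac{m+\delta}{m-k}\right\}\leq\rho+\rho+2\rho=4\rho.\qedhere
\]
\end{proof}

\end{document}
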